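# An Exact Memory–Variance Law for Reweighted Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic reweighted gradient descent (SRG) stores one gradient norm per example and uses this table to lower the noise constant of SGD from $\sigma^2$ to $\sigma_*^2$. We determine what a smaller or larger table can achieve on smooth, $\mu$-strongly convex finite sums with $\sigma_*\le s$. We consider methods that form an unbiased estimate from one component gradient per iteration, read their sampling probabilities and control variates from a memory of $b$ bits per example, and use step sizes fixed in advance. As the number of iterations $T$ and then the number of examples grow, the minimax squared error in even dimension $d$ is

$$\frac{4^{-b/d}}{1-4^{-b}}\cdot\frac{s^2}{\mu^2T}$$

up to a factor $1+O(\log d/d)$, uniformly in $b$. For fixed $b$ and $d\to\infty$, the constant is exactly $1/(1-4^{-b})$, and it is attained without control variates. The lower bound holds for every $T$ and allows momentum and averaging. The matching method needs to know $s$ and has a polynomial but long burn-in.

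## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x)$$

under the assumptions of El Hanchi and Stephens (2021).

**Assumption 1.** $F$ is $\mu$-strongly convex.

**Assumption 2.** Each $f_i$ is convex and $L$-smooth.

Write $x^*$ for the minimizer, $\kappa=L/\mu$, and

$$\sigma^2=\frac1n\sum_i\|\nabla f_i(x^*)\|^2,\qquad \sigma_*=\frac1n\sum_i\|\nabla f_i(x^*)\|.$$

After $T$ iterations, SGD has squared error of order $\sigma^2/(\mu^2T)$. Sampling in proportion to the gradient norms at $x^*$ would replace $\sigma^2$ by $\sigma_*^2$, which can be smaller by a factor of order $n$ (Needell et al., 2014; Zhao and Zhang, 2015). SRG learns these norms as it runs, with one gradient per iteration and $n$ stored numbers (El Hanchi and Stephens, 2021; El Hanchi et al., 2022).

Control variates remove the noise altogether, at a higher price. SAGA stores $n$ vectors (Defazio et al., 2014), and SVRG evaluates additional gradients (Johnson and Zhang, 2013). Intermediate methods share table entries, sketch the table, or keep a few snapshots (Hofmann et al., 2015; Gower et al., 2018; Raj and Stich, 2018). The memory–query lower bounds of Marsden et al. (2022) and Menart et al. (2026) concern a single nonsmooth function and do not apply to these tables.

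SRG is motivated by its position between SGD and SAGA in memory. This suggests two questions. *How many bits does it take to approach $\sigma_*^2$? How much lower can the variance go when more bits are available?*

The closest work on the first question comes from information theory. For probability vectors $a$ and $p$, we have $\sum_ia_i^2/p_i=1+\chi^2(a\|p)$, so storing a good sampling distribution amounts to quantizing the simplex. Adler et al. (2022) obtain Kullback–Leibler loss $O(4^{-b}\log^2n)$ with $b$ bits per coordinate, for sufficiently large $b$. The ratio covers of Compton et al. (2026) give a constant-factor loss with $O(n)$ bits. These results do not identify the optimal variance at a given $b$.

**Contributions.** Our results concern unbiased one-gradient methods with predetermined step sizes (Definition 1).

- We prove a finite-time lower bound for all such methods with $B$ bits of memory (Theorem 1).
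- We give an online method that, for large $n$ and a known bound on $\sigma_*$, uses $bn+o(n)$ bits and has noise constant arbitrarily close to $\sigma_*^2/(1-4^{-b})$. A variant with control variates covers large $b$ (Theorem 2).
- The bounds meet, in the limit stated in the abstract (Corollary 1). In high dimension, one bit per example gives $\frac43\sigma_*^2$, and no method in the class has a smaller worst-case constant.
- If $B\to\infty$ with $B=o(n)$, the worst-case asymptotic constant is at least $(1-o(1))\,n/(B\ln4)$ times that of optimal importance sampling, in every dimension $d\ge2$ (Corollary 2).

The proofs use two classical tools of rate–distortion theory: random codebooks and an exponential-moment converse (Berger, 1971). The factor $4^{-b/d}$ is the usual distortion of a Euclidean quantizer. Our contribution is a codebook and a hard distribution for which the two tools give the same answer. The codebook uses a stable law to make a random sum depend only on a norm, an idea familiar from sketching (Indyk, 2006).

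## 2. Algorithms

### 2.1 Methods with finite memory

A *design* is a pair $(p,c)$, where $p$ is a positive probability vector on $[n]$ and $c=(c_i)_{i=1}^n$ is a table of vectors. It defines the estimator

$$\hat g=\frac{\nabla f_i(x)-c_i}{np_i}+\frac1n\sum_jc_j,\qquad i\sim p.\tag{1}$$

Every one-gradient estimator that is unbiased for all possible gradient values has this form. Indeed, suppose $\sum_ip_i\phi_i(y_i)=\frac1n\sum_iy_i$ for all $y$. Varying one $y_i$ gives $\phi_i(y_i)=y_i/(np_i)+r_i$ with $\sum_ip_ir_i=0$, and we may take $c_i=-np_ir_i$.

When the component gradients are $y=(y_i)$, the variance of (1) is

$$\operatorname{Var}(y;p,c)=\min_{z\in\mathbb R^d}\frac1{n^2}\sum_i\frac{\|y_i-c_i-np_iz\|^2}{p_i}.\tag{2}$$

**Definition 1.** A *$B$-bit method* has a state $m_k\in\{0,1\}^B$ and a random seed $\omega$ independent of the problem. At iteration $k$:

1. It computes a design $(p_k,c_k)$ from $(k,m_k,\omega)$.
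2. It draws $i_k\sim p_k$, conditionally on $\omega$ and the past, and forms the estimate $\hat g_k$ in (1) at $x_k$.
3. It sets $x_{k+1}=x_0-\sum_{t\le k}\alpha_{k,t}\hat g_t$, with real coefficients $\alpha_{k,t}$ fixed in advance.
4. It computes $m_{k+1}$ from $k,\omega,m_k,i_k,\nabla f_{i_k}(x_k)$ and $x_{k+1}$.

Step 3 includes momentum and averaging. With $w$-bit table entries, SGD, SRG and SAGA have $B=0$, $wn$ and $wnd$, respectively. Shuffling, SAG and SVRG are outside the class.

Fix $L\ge\mu>0$ and $s,R>0$. Let $\mathcal E_T(B)$ be the infimum over $B$-bit methods of the worst-case value of $\mathbb E\|x_T-x^*\|^2$. The worst case is over problems satisfying Assumptions 1 and 2, $\sigma_*\le s$ and $\|x_0-x^*\|\le R$.

### 2.2 Compressed reweighting

Our method spends $b_1>0$ bits per example on probabilities and $b_2\ge0$ on control variates. Put

$$\tau=1-4^{-b_1},\qquad\psi=4^{-b_2/d}/\tau,\qquad \ell=\lceil\sqrt{\ln n}\,\rceil.$$

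If $b_2>0$, the method records $y_i(x)=\nabla f_i(x)$, and we set $d'=d$. If $b_2=0$, it records only $y_i(x)=\|\nabla f_i(x)\|$, and we set $d'=1$. In both cases $y_i$ is $L$-Lipschitz.

Split $[n]$ into $M=\lceil n/\ell\rceil$ blocks of size $\ell$. Pad the last block with dummy indices, which have value zero and are never sampled. The method uses three finite sets:

- an $(s/n^2)$-net $\mathcal G$ of the ball of radius $ns$ in $\mathbb R^{d'}$, chosen as in (S1) of Appendix A;
- the *scales* $s(1+1/\ell)^u$, $u=0,1,\dots$, up to the first that is at least $\ell ns$;
- the codebook $\mathcal C$ of Proposition 1 below, whose elements $(\hat p,\hat c)$ are designs for one block.

**Algorithm 1.** Each block $j$ holds a scale $\lambda_j$ and a codeword $(\hat p^j,\hat c^j)$. A single buffer holds $\ell$ points of $\mathcal G$. Initialize these arbitrarily. Divide time into slots of $n^4$ iterations, assigned to the blocks cyclically. Let $k_0=\lceil2n^2\kappa^2\rceil+1$. At iteration $k$:

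1. For $i$ in block $j$, set $p_i\propto\lambda_j\hat p_i^j$ and $c_i=\lambda_j\hat c_i^j$.
2. Draw $i_k\sim p$ and set $x_{k+1}=x_k-\hat g_k/[\mu(k+k_0+1)]$.
3. If $i_k$ belongs to the block of the current slot, overwrite its buffer entry $v_{i_k}$ with the point of $\mathcal G$ nearest to $y_{i_k}(x_k)$.
4. If the slot of block $j$ ends, set $\lambda_j$ to the smallest scale that is at least $\sum_i\|v_i\|$. Choose the codeword minimizing $\sum_i\|v_i/\lambda_j-\hat c_i\|^2/\hat p_i$. Both sums run over block $j$.

## 3. Implementation

### 3.1 A codebook from the sphere

Squaring the coordinates of a random unit vector gives a sampling distribution. Its performance has the same law for every profile of gradient norms.

**Lemma 1.** *Let $z$ be uniform on the unit sphere of $\mathbb R^\ell$. For every nonnegative $a\in\mathbb R^\ell$, the variable $\sum_ia_i^2/z_i^2$ has the same law as $\|a\|_1^2/z_1^2$.*

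*Proof.* Assume $\|a\|_1=1$ and let $Z$ be standard Gaussian in $\mathbb R^\ell$. By (S4) and independence,

$$\mathbb E\exp\Big(-u\sum_ia_i^2/Z_i^2\Big)=e^{-\sqrt{2u}}\qquad(u\ge0).$$

Thus $\sum_ia_i^2/Z_i^2$ and $1/Z_1^2$ have the same law. Write $Z=\|Z\|z$ with independent factors, and take logarithms. The characteristic function of $\ln\|Z\|^2$ is $2^{\mathrm it}\Gamma(\ell/2+\mathrm it)/\Gamma(\ell/2)$. It never vanishes, so this independent summand can be cancelled. ∎

**Proposition 1.** *For $\ell\ge9$, there is a codebook $\mathcal C$ of size $O\big((\ell d')^6\,2^{(b_1+b_2)\ell}\big)$ with the following properties.*

1. *For every $v\in(\mathbb R^{d'})^\ell$ with $\sum_i\|v_i\|\le1$, some codeword satisfies $\sum_i\|v_i-\hat c_i\|^2/\hat p_i\le(1+1/\ell)^2\psi$.*
2. *Every codeword has $\hat p_i\ge\tau/(4\ell^4)$ and $\|\hat c_i\|\le2/\sqrt\tau$. If $b_2=0$, then $\hat c=0$.*

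*Proof.* Round each $\|v_i\|$ up to a positive multiple $a_i$ of $\ell^{-2}$. There are at most $\ell^{2\ell}$ resulting vectors $a$, and each has $\|a\|_1\le1+1/\ell$. Say that $\hat p$ *serves* $a$ if $\sum_ia_i^2/\hat p_i\le\|a\|_1^2/\tau$.

By Lemma 1, the random choice $\hat p_i=z_i^2$ serves $a$ with probability $\mathbb P(z_1^2\ge\tau)$. The variable $z_1^2$ is $\mathrm{Beta}(\frac12,\frac{\ell-1}2)$, and the corresponding beta integral is at most $\pi$. Hence

$$\mathbb P(z_1^2\ge\tau)\ge\frac1\pi\int_\tau^1(1-u)^{(\ell-3)/2}\,du\ge\frac{2^{-b_1\ell}}{2\ell}.$$

Draw $\lceil4\ell^32^{b_1\ell}\rceil$ independent candidates. Some $a$ is left unserved with probability at most $\ell^{2\ell}e^{-2\ell^2}<1$. Fix a draw that serves every $a$, and discard the candidates that serve none. For each remaining candidate, $\ell^{-4}/\hat p_i\le4/\tau$.

Every admissible $v$ now lies in one of the ellipsoids

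$$\Big\{v:\sum_i\|v_i\|^2/\hat p_i\le(1+1/\ell)^2/\tau\Big\}.$$

If $b_2=0$, take $\hat c=0$. Otherwise, each ellipsoid is a ball for a Euclidean norm in dimension $\ell d$. By (S2), it is covered by $O((\ell d)^{5/2}2^{b_2\ell})$ copies of itself, shrunk by $2^{-b_2/d}$ and centred inside it. Use these centres as the tables $\hat c$. ∎

### 3.2 Memory

There are $O(\ell\log n)$ scales. Each block therefore takes $(b_1+b_2)\ell+O(\log(\ell d')+\log\log n)$ bits, and the buffer takes $O(\ell d'\log n)$ bits. For fixed $b_1,b_2,d'$, the total is

$$(b_1+b_2)n+o(n).\tag{3}$$

The codebook does not depend on the problem and has $n^{o(1)}$ elements.

## 4. Convergence analysis

For even $d_0\ge2$, define

$$H_{d_0}(\theta)=\sum_{k=0}^{d_0/2}\binom{2k}{k}\Big(\frac\theta4\Big)^k.$$

This is a truncated Taylor series of $(1-\theta)^{-1/2}$. The lower bound will show that variance $s^2/\theta$ costs about $\log_2H_d(\theta)$ bits per example.

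### 4.1 Bounding the performance of a fixed design

Let $\mathrm{Leb}_{2k}$ be Lebesgue measure on the span of the first $2k$ coordinates of $\mathbb R^{d_0}$, with $\mathrm{Leb}_0$ the unit mass at zero. For $\theta>0$, define

$$\nu(dh)=\frac{e^{-\|h\|}}{H_{d_0}(\theta)}\sum_{k=0}^{d_0/2}\frac{(\theta/4\pi)^k}{k!}\,\mathrm{Leb}_{2k}(dh).$$

Since $\int_{\mathbb R^{2k}}e^{-\|h\|}dh=(2k)!\,\pi^k/k!$, this is a probability measure. It first chooses a random dimension $2K$, and then a symmetric vector whose norm is $\mathrm{Gamma}(2K,1)$. The mixing weights make the following bound hold for all $q$ at once.

**Proposition 2.** *For $h\sim\nu$, every $c\in\mathbb R^{d_0}$ and every $q>0$,*

$$\mathbb E\exp\Big(\|h\|-\frac{\|h-c\|^2}{q}\Big)\le\frac{e^{\theta q/4}}{H_{d_0}(\theta)}.$$

*Proof.* We have $\int e^{-\|h-c\|^2/q}\,\mathrm{Leb}_{2k}(dh)\le(\pi q)^k$. The expectation is therefore at most $H_{d_0}(\theta)^{-1}\sum_k(\theta q/4)^k/k!$. ∎

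### 4.2 Useful lemmas

The proofs for the rest of this section are in Appendix B. The first lemma extends Proposition 2 to any finite family of designs.

**Lemma 2.** *Let $2\le d_0\le d$ with $d_0$ even, let $\theta>0$, and let $0<\delta<1/8$. Suppose that*

$$n\log_2H_{d_0}(\theta)\ge B+1+2d_0\log_2\Big(1+\frac{4\sqrt{n\theta}}\delta\Big),\qquad \min\{n,B\}\ge\frac{4(d_0+1)}{\delta^2}.\tag{4}$$

*There is a random table $g$ with $\sum_ig_i=0$ and $\frac1n\sum_i\|g_i\|\le s$ such that every fixed family $\mathcal D$ of at most $2^B$ designs satisfies*

$$\mathbb E\min_{(p,c)\in\mathcal D}\ \inf_{w\in\mathbb R^d}\operatorname{Var}\big((g_i+w)_i;p,c\big)\ge(1-8\delta)\frac{s^2}\theta.$$

The second lemma controls Algorithm 1. Write $e_k=\mathbb E\|x_k-x^*\|^2$, and let $V_k$ be the conditional variance of $\hat g_k$.

**Lemma 3.** *Fix $b_1,b_2,d'$ and $\delta>0$. For all sufficiently large $n$ and every problem with $\sigma_*\le s$,*

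$$\mathbb EV_k\le2n^2L^2e_k+8n^6s^2\qquad(k\ge0),\tag{5}$$

$$\mathbb EV_k\le\psi\sigma_*^2+\delta s^2+n^4L^2\sum_{t=k-n^5}^ke_t\qquad(k\ge n^5).\tag{6}$$

### 4.3 Main results

**Theorem 1.** *Under the conditions of Lemma 2, for every $T\ge1$,*

$$\mathcal E_T(B)\ge\Big(\frac1{R^2}+\frac{\theta\mu^2T}{(1-8\delta)s^2}\Big)^{-1}.$$

*This holds for quadratic components with Hessian $\mu I$, even if the memory is updated with full knowledge of the problem.*

**Theorem 2.** *Fix $b_1>0$, $b_2\ge0$, $d$ and $\delta>0$. For all sufficiently large $n$, Algorithm 1 uses at most $(b_1+b_2+\delta)n$ bits. Under Assumptions 1 and 2 and $\sigma_*\le s$, it satisfies, for every $T\ge1$,*

$$e_T\le\frac{1}{\mu^2T}\Big(\frac{4^{-b_2/d}}{1-4^{-b_1}}\,\sigma_*^2+\delta s^2\Big)+P(n,\kappa)\Big(e_0+\frac{s^2}{\mu^2}\Big)\frac{\ln(T+1)}{T^2},$$

*where $P$ is a fixed polynomial. If $b_2=0$, it uses no control variates, and the threshold on $n$ does not depend on $d$.*

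To compare the two theorems, define

$$\underline\rho_d(b)=\liminf_{n\to\infty}\,\liminf_{T\to\infty}\frac{\mu^2T}{s^2}\,\mathcal E_T(\lfloor bn\rfloor),$$

and define $\overline\rho_d(b)$ in the same way with upper limits.

**Corollary 1.** *Let $d\ge2$ be even, and put $\eta_d=(2d)^{1/d}/(1-1/d)=1+O(\log d/d)$. For every $b>0$,*

$$\frac1{\eta_d}\cdot\frac{4^{-b/d}}{1-4^{-b}}\le\underline\rho_d(b)\le\overline\rho_d(b)\le\eta_d\cdot\frac{4^{-b/d}}{1-4^{-b}}.$$

*Moreover,*

$$\frac{4^{-2b/d}}{1-4^{-b}}\le\underline\rho_d(b)\le\overline\rho_d(b)\le\frac1{1-4^{-b}},$$

*and the last bound is attained without control variates. In particular, both limits tend to $1/(1-4^{-b})$ as $d\to\infty$.*

**Corollary 2.** *If $d\ge2$, $B\to\infty$ and $B=o(n)$, then*

$$\liminf_{T\to\infty}\frac{\mu^2T}{s^2}\,\mathcal E_T(B)\ge(1-o(1))\frac{n}{B\ln4}.$$

## 5. Discussion

In high dimension, Corollary 1 gives the following optimal multiples of the importance sampling constant.

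| Bits per example | $1/2$ | $1$ | $2$ | $4$ | $d/2$ | $d$ |
|---|---|---|---|---|---|---|
| Minimax constant | $2$ | $4/3$ | $16/15$ | $256/255$ | $1/2$ | $1/4$ |

Four bits per example thus come within $0.4\%$ of what exact gradient norms provide. Halving the worst-case variance after that takes a table of about $nd/2$ bits.

Algorithm 1 establishes attainability. Its threshold on $n$ and its burn-in are far too large for practical use, and its iterations are not as cheap as those of SRG. We prove the upper bound only for fixed $b>0$, so Corollary 2 is a lower bound alone. The lower bounds do not cover biased estimators, data-dependent step sizes, or control variates computed from the structure of a linear model.

# Supplementary material

## A. Standard results

**(S1)** A Euclidean ball of radius $r$ in dimension $m$ contains an $\epsilon$-net of at most $(1+2r/\epsilon)^m$ points.

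**(S2)** For $m\ge9$ and $0<\gamma<1$, the unit ball of $\mathbb R^m$ is covered by at most $Cm^{5/2}\gamma^{-m}$ balls of radius $\gamma$, where $C$ is absolute (Rogers, 1963; Verger-Gaugry, 2005). By projection, the centres may be taken in the unit ball.

**(S3)** Under Assumptions 1 and 2, $\|x-\alpha\nabla F(x)-x^*\|\le(1-\alpha\mu)\|x-x^*\|$ for $0\le\alpha\le1/L$.

**(S4)** For a standard normal $Z$ and $u\ge0$, $\mathbb Ee^{-u/Z^2}=e^{-\sqrt{2u}}$. This is the Laplace transform of the Lévy distribution.

**(S5)** The numbers $\beta_k=\binom{2k}k4^{-k}$ are decreasing, and $\beta_k\ge1/(2\sqrt k)$ for $k\ge1$. For $0\le t<1$, $\sum_{k\ge0}\beta_kt^k=(1-t)^{-1/2}$.

## B. Missing proofs

### B.1 Proof of Lemma 2

Our table is supported on the first $d_0$ coordinates. Discarding the other coordinates can only decrease (2), so assume $d=d_0$. Write $H=H_{d_0}(\theta)$.

*The distribution.* Draw $h_1,\dots,h_n$ independently from $\nu$. Put $S=\sum_i\|h_i\|$ and $m=\mathbb ES=2n\,\mathbb EK$. Since $\mathbb P(K\ge1)=1-1/H$, condition (4) gives

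$$m\ge2n(1-1/H)\ge n\min\{1,\log_2H\}\ge\min\{n,B\}.$$

Also,

$$n\,\mathbb E\|h_1\|^2=n\,\mathbb E[2K(2K+1)]\le(d_0+1)m.$$

This quantity bounds the variance of $S$. By symmetry of $\nu$, it also bounds $\mathbb E\|\sum_ih_i\|^2$. By Chebyshev's inequality and (4), the event

$$\mathcal A=\Big\{|S-m|\le\delta m,\ \Big\|\sum_ih_i\Big\|\le\delta m\Big\}$$

has probability at least $1-2(d_0+1)/(\delta^2m)\ge1/2$.

Condition on $\mathcal A$ and set $g_i=h_i-\frac1n\sum_jh_j$. Then $\sum_ig_i=0$ and $\frac1n\sum_i\|g_i\|\le(1+2\delta)m/n$. We rescale at the end.

*Removing the free vectors.* Fix a design $(p,c)$. Put $\tilde p_i=p_i+\delta/n$ and $\|y\|_{\tilde p}^2=\sum_i\|y_i\|^2/\tilde p_i$. By (2),

$$n^2\inf_w\operatorname{Var}\big((g_i+w)_i;p,c\big)\ge\operatorname{dist}_{\tilde p}(h,\mathcal L)^2,$$

where

$$\mathcal L=\{(c_i-w+np_iz)_i:\ w,z\in\mathbb R^{d_0}\}.$$

This affine space has dimension at most $2d_0$ and does not depend on $h$.

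On $\mathcal A$, we have $\|h\|_{\tilde p}\le S\sqrt{n/\delta}\le2m\sqrt{n/\delta}$. The orthogonal projection of $h$ onto $\mathcal L$ therefore lies within this distance of the projection of $0$. By (S1), that ball of $\mathcal L$ has a net $\mathcal N$ of precision $m\sqrt{\delta/\theta}$ and size at most $(1+4\sqrt{n\theta}/\delta)^{2d_0}$. By Pythagoras' theorem, on $\mathcal A$,

$$\operatorname{dist}_{\tilde p}(h,\mathcal L)^2\ge\min_{y\in\mathcal N}\|h-y\|_{\tilde p}^2-\delta m^2/\theta.\tag{7}$$

*Summing over the family.* Collect the pairs $(\tilde p,y)$ obtained from all designs in $\mathcal D$. By (4), there are at most $H^n/2$ of them. Let $U$ be the minimum of $\|h-y\|_{\tilde p}^2$ over these pairs.

For $\lambda>0$, apply Proposition 2 with $q=\lambda\tilde p_i$ to each $h_i$, under the unconditioned law. Since $\sum_i\tilde p_i=1+\delta$, each pair satisfies

$$\mathbb E\exp\big(S-\|h-y\|_{\tilde p}^2/\lambda\big)\le H^{-n}e^{\theta\lambda(1+\delta)/4}.$$

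Summing over the pairs and using $\mathbb P(\mathcal A)\ge1/2$ gives

$$\mathbb E\big[e^{S-U/\lambda}\mid\mathcal A\big]\le e^{\theta\lambda(1+\delta)/4}.$$

By Jensen's inequality,

$$\mathbb E[U\mid\mathcal A]\ge\lambda(1-\delta)m-\theta\lambda^2(1+\delta)/4.$$

The best choice of $\lambda$ makes the right side $(1-\delta)^2m^2/[(1+\delta)\theta]$, which is at least $(1-3\delta)m^2/\theta$. With (7), the expected minimum variance is at least $(1-4\delta)m^2/(n^2\theta)$.

This holds for every family, so we may multiply $g$ by $sn/[(1+2\delta)m]$ and rescale the control variates accordingly. The claim follows from $(1-4\delta)/(1+2\delta)^2\ge1-8\delta$. ∎

### B.2 Proof of Lemma 3

Throughout, $n$ is large, and $o(1)$ depends only on $n,b_1,b_2,d'$.

Every scale lies in $[s,2\ell ns]$, so $\sum_j\lambda_j\le4n^2s$. Proposition 1 then gives, in every state,

$$p_i\ge\frac{\tau}{16\ell^4n^2}\ge n^{-3},\qquad\|c_i\|\le\frac{4\ell ns}{\sqrt\tau}\le n^2s.$$

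For the current $p$, define $|y|_p^2=n^{-2}\sum_i\|y_i\|^2/p_i$. Then $|y|_p\le n\max_i\|y_i\|$. Taking $z=0$ in (2) shows that $V_k\le|y(x_k)-c|_p^2$. Since $\|y_i(x^*)\|\le ns$,

$$V_k\le n^2\big(L\|x_k-x^*\|+2n^2s\big)^2\le2n^2L^2\|x_k-x^*\|^2+8n^6s^2.\tag{8}$$

This proves (5).

Now let $k\ge n^5$. The last $M$ completed slots, one for each block, lie in $[k-n^5,k)$. Let $\mathcal A_k$ be the event that every index was drawn during its block's slot among these. Then

$$\mathbb P(\mathcal A_k^c)\le n(1-n^{-3})^{n^4}\le ne^{-n}.$$

Put $\Delta=\max_{k-n^5\le t\le k}\|x_t-x^*\|$, and let $v_i$ be the buffer value last encoded for index $i$. On $\mathcal A_k$, it is the net point nearest to $y_i(x_t)$ for some $t$ in this window. Some net point lies within $s/n^2$ of $y_i(x^*)$, so

$$\|v_i-y_i(x^*)\|\le2L\Delta+s/n^2,\qquad\|v_i-y_i(x_k)\|\le3L\Delta+s/n^2.$$

Each $\lambda_j$ is at most $s$ plus $1+1/\ell$ times the sum of $\|v_i\|$ over its block. Therefore

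$$\frac1n\sum_j\lambda_j\le(1+1/\ell)\big(\sigma_*+2L\Delta+s/n^2\big)+2s/\ell.$$

By Proposition 1, block $j$ satisfies

$$\sum_i\frac{\|v_i-c_i\|^2}{\lambda_j\hat p_i^j}\le\lambda_j(1+1/\ell)^2\psi.$$

The normalizing constant of $p$ is at most $\sum_j\lambda_j$. Summing over blocks gives

$$|v-c|_p\le(1+1/\ell)\sqrt\psi\cdot\frac1n\sum_j\lambda_j.$$

On $\mathcal A_k$, the triangle inequality now yields

$$\sqrt{V_k}\le|v-c|_p+|y(x_k)-v|_p\le\sqrt\psi\,\sigma_*+o(1)s+4nL\Delta.$$

Square this using $(u+u')^2\le(1+1/n)u^2+(n+1)u'^2$, and use (8) on $\mathcal A_k^c$. We obtain

$$\mathbb EV_k\le\psi\sigma_*^2+o(1)s^2+8n^7e^{-n}s^2+n^4L^2\,\mathbb E\Delta^2.$$

Bounding the maximum in $\Delta^2$ by a sum proves (6). ∎

### B.3 Proof of Theorem 1

Choose coordinates so that $\|x_0\|=R$. Draw $g$ from Lemma 2, independently of the seed, and set

$$f_i(x)=\frac\mu2\|x\|^2+\langle g_i,x\rangle.$$

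The problem is admissible, with $x^*=0$ and $\nabla f_i(x)=g_i+\mu x$.

Given $g$ and $\omega$, the errors $\xi_t=\hat g_t-\mu x_t$ are martingale differences. Given $t$ and $\omega$, the design belongs to a family of at most $2^B$ designs that does not depend on $g$. However the state was chosen, Lemma 2 gives

$$\mathbb E\|\xi_t\|^2\ge V:=(1-8\delta)s^2/\theta.$$

Substituting $\hat g_t=\mu x_t+\xi_t$ in the update shows by induction that

$$x_T=\gamma x_0-\sum_{t<T}w_t\xi_t,$$

where the scalars $\gamma,w_t$ depend only on $\mu$ and the coefficients of the method. This is an algebraic identity in the $\xi_t$. Setting every $\xi_t=-\mu x_0$ makes every $\hat g_t$ zero and gives $x_T=x_0$. Hence $\gamma+\mu\sum_tw_t=1$.

By orthogonality of the errors,

$$\mathbb E\|x_T\|^2\ge\gamma^2R^2+V\sum_tw_t^2.$$

By the Cauchy–Schwarz inequality,

$$1=\Big(\gamma+\mu\sum_tw_t\Big)^2\le\Big(\gamma^2R^2+V\sum_tw_t^2\Big)\Big(\frac1{R^2}+\frac{\mu^2T}V\Big).$$

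The worst-case error is at least the average over $g$, which proves the theorem. ∎

### B.4 Proof of Theorem 2

The memory bound is (3). Put $u_k=(k+k_0)^2e_k$. The step sizes are at most $1/L$, so unbiasedness and (S3) give

$$u_{k+1}\le u_k+\mathbb EV_k/\mu^2.\tag{9}$$

Inserting (5) yields

$$u_{k+1}\le\Big(1+\frac{2n^2\kappa^2}{(k+k_0)^2}\Big)u_k+\frac{8n^6s^2}{\mu^2}.$$

Since $\sum_{k\ge0}2n^2\kappa^2/(k+k_0)^2\le1$, the product of the leading factors is below $3$. Thus

$$e_k\le\frac{K_1}{k+k_0},\qquad K_1=3\Big(k_0e_0+\frac{8n^6s^2}{\mu^2}\Big).$$

In particular, $u_k\le K_1(n^5+k_0)$ for $k\le n^5$, and $\sum_{t<T}e_t\le K_1\ln(T+1)$.

For $k\ge n^5$, insert (6) in (9) and sum. Each $e_t$ appears at most $n^5+1$ times, so for every $T\ge1$,

$$u_T\le K_1(n^5+k_0)+\frac{T(\psi\sigma_*^2+\delta s^2)}{\mu^2}+n^4(n^5+1)\kappa^2K_1\ln(T+1).$$

Divide by $(T+k_0)^2\ge T^2$. When $b_2=0$, we have $d'=1$, and no threshold on $n$ involves $d$. ∎

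### B.5 Proof of Corollary 1

*Lower bounds.* Let $\theta_b$ solve $H_d(\theta_b)=2^b$. For fixed $\theta>\theta_b$ and $\delta$, condition (4) holds with $d_0=d$ and $B=\lfloor bn\rfloor$ once $n$ is large. Theorem 1 therefore gives $\underline\rho_d(b)\ge1/\theta_b$.

Put $D=d/2$ and $t=1-4^{-b}$. By (S5), $\sum_k\beta_kt^k=2^b$ and

$$\sum_{k\ge D}\beta_kt^k\le\frac{\beta_Dt^D}{1-t}=\beta_D\big(4^{2b/d}t\big)^D.$$

Hence $H_d(4^{2b/d}t)\ge2^b$. Also, $H_d(\theta)\ge\beta_D\theta^D\ge\theta^{d/2}/\sqrt{2d}$. These two facts give

$$\theta_b\le4^{2b/d}(1-4^{-b}),\qquad\theta_b\le(2d)^{1/d}4^{b/d}.$$

The first estimate proves the second lower bound of the corollary. It also proves the first when $4^b\le d$, since then $4^{b/d}\le d^{1/d}\le\eta_d$. When $4^b\ge d$, use the second estimate and $1-4^{-b}\ge1-1/d$.

*Upper bounds.* Apply Theorem 2 with both rates slightly reduced, so that the memory fits in $\lfloor bn\rfloor$ bits. By continuity,

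$$\overline\rho_d(b)\le\frac{4^{-b_2/d}}{1-4^{-b_1}}\qquad\text{whenever }b_1+b_2=b.$$

The choice $b_2=0$ gives $1/(1-4^{-b})$. When $4^b\le d$, this is at most $\eta_d\,4^{-b/d}/(1-4^{-b})$. Otherwise take $b_1=\log_4d$, which gives

$$\overline\rho_d(b)\le\frac{d^{1/d}4^{-b/d}}{1-1/d}\le\eta_d\,4^{-b/d}.\qquad∎$$

### B.6 Proof of Corollary 2

Fix $0<\delta<1/8$. Take $d_0=2$ and $\theta=(1+\delta)B\ln4/n$. Since $H_2(\theta)=1+\theta/2$ and $\theta\to0$,

$$n\log_2H_2(\theta)=(1+\delta-o(1))B.$$

The right side of the first condition in (4) is $B+O(\log B)$, so both conditions eventually hold. Theorem 1 gives the constant

$$\frac{1-8\delta}{1+\delta}\cdot\frac n{B\ln4}.$$

Let $\delta\to0$. ∎
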